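# The approximation threshold of the 2-path network design problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the 2-path network design problem one seeks a cheapest edge set that joins each demand pair by a path of at most two edges. Let $\Delta$ be the maximum degree of the demand graph. We give a deterministic polynomial algorithm with approximation ratio $\ln\Delta+4.1$ for arbitrary nonnegative costs. For every sufficiently large fixed $\Delta$, we show that the ratio $\ln\Delta-34\ln\ln\Delta$ is *NP*-hard to achieve. The algorithm rounds a new extended formulation. The usual relaxation is too weak for this purpose: its worst-case integrality gap is shown to be $2\ln\Delta$, up to an additive $O(\ln\ln\Delta)$.

**Keywords:** approximation algorithms, integer programming, hop constraints, spanners.

## 1 Introduction

A simple way to limit delay in a communication network is to allow at most one intermediate node on each route. Dahl & Johannessen (2000) studied the resulting design problem. We are given a *supply graph* $G=(V,E)$ with rational costs $c_e\ge0$ and a *demand graph* $H=(V,D)$. Both are simple and undirected, and $G$ need not be complete. Put $n=|V|$ and $k=|D|\ge1$. A *2-path* for a demand $d=[s,t]$ is an $st$-path in $G$ with at most two edges. We assume that the set $\mathcal P_d$ of these paths is nonempty. A *2-path network* is a set $F\subseteq E$ containing a 2-path for every demand. The problem (2ND) is to find such a set of minimum cost $z^*$.

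Let $d_H(v)$ be the degree of $v$ in $H$, and let $\Delta=\max_v d_H(v)$. The approximation theorem of Dahl & Johannessen (2000, Theorem 3.1) states that a dual ascent algorithm has ratio

$$\gamma=\frac1{2k}\sum_{v\in V}d_H(v)^2+\Delta\ \ge\ \Delta+1 .$$

Logarithmic ratios are known from work on *2-spanners*, which is the case $H=G$. Kortsarz & Peleg (1994) obtained $O(\log(|E|/n))$ for unit costs, and Elkin & Peleg (2001) gave a logarithmic ratio for separate supply and demand graphs. For general costs, ratios $O(\log n)$ are due to Dodis & Khanna (1999), Kortsarz (2001) and Dinitz & Krauthgamer (2011b). Censor-Hillel & Dory (2018) obtained $O(\log\Delta)$ for weighted 2-spanners. See also Dinitz, Koranteng & Nazari (2025) for a recent application to hopsets.

These bounds leave the constant factor open. The usual methods assemble a network from stars and account for an edge at both of its endnodes. A careful analysis of this kind gives $2\ln\Delta+O(1)$, and we know of no published guarantee for general instances with a smaller leading constant. Our main result removes the factor two. For $e=[u,v]$ let $\Delta_e=\max\{1,d_H(u),d_H(v)\}$.

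**Theorem 1.1** *There is a deterministic polynomial algorithm for (2ND) that finds a 2-path network $\bar F$ and a number $\bar z$ with*

$$\bar z\le z^*\le c(\bar F)\le(\ln\Delta+4.1)\,\bar z. \tag{1}$$

*Moreover, $c(\bar F)\le\sum_{e\in F}(\ln\Delta_e+4.1)\,c_e$ for every 2-path network $F$.*

Logarithmic hardness for growing degrees follows from set cover reductions (Dodis & Khanna 1999, Kortsarz 2001). The natural reduction to (2ND) uses a star of demands, and such instances can be solved by enumeration when $\Delta$ is fixed. A different construction shows that the leading term in (1) is optimal also for bounded degrees.

**Theorem 1.2** *For every sufficiently large fixed integer $\Delta$, it is NP-hard to approximate (2ND) within $\ln\Delta-34\ln\ln\Delta$ on instances with demand degrees at most $\Delta$. This holds even if $G$ is bipartite and all costs are one.*

The lower bound of Dahl and Johannessen comes from their 2-star relaxation. For 2-spanners, the equivalent flow relaxation has gap $\Theta(\log n)$ (Dinitz & Krauthgamer 2011a). We determine the worst gap for disjoint copies of any prescribed demand graph, with isolated nodes allowed, up to an additive $O(\ln\ln\Delta)$. It follows that (1) cannot hold with this relaxation as the lower bound.

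Section 2 introduces the stronger formulation, and section 3 proves Theorem 1.1. The gap of the 2-star relaxation is treated in section 4. The proof of Theorem 1.2 is given in the appendix. We write $[m]=\{1,\dots,m\}$, and $\delta(w)$ is the set of supply edges incident to $w$.

## 2 Integer programming formulations

The linear relaxation of the *path model* is

$$z_{LP}=\min\Big\{\sum_e c_ex_e:\ \sum_{P\in\mathcal P_d}z_P=1\ \ (d\in D),\quad 0\le z_P\le x_e\ \ (e\in P),\quad \mathbf x\ge\mathbf 0\Big\}. \tag{2}$$

It has the same value as the 2-star relaxation (Dahl & Johannessen 2000, Proposition 2.2). We refine it by recording how many demands an edge serves at each of its ends.

The *centre* of a path with two edges is its middle node. For a path with one edge we fix either endnode as the centre. Each edge of a path thus joins the centre to an endnode of the demand, which we call the *outer end* of that edge. Distinct 2-paths for the same demand are edge-disjoint and have distinct centres.

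A *typed edge* $\alpha$ is an edge $e=[u,w]$ together with integer *loads*

$$0\le\ell_\alpha(u)\le d_H(u),\qquad 0\le\ell_\alpha(w)\le d_H(w).$$

We call $\alpha$ a type of $e$, and write $c_\alpha=c_e$ and $\Delta_\alpha=\Delta_e$. A *route* is a 2-path with a type chosen for each of its edges, such that the loads at the outer ends are positive. Let $\mathcal R_d$ be the set of routes for $d$. Let $\mathcal R(\alpha,w)$ be the set of routes, for any demand, that contain $\alpha$ and have centre $w$.

The *load model* has variables $x_\alpha,z_P\in\{0,1\}$ and the following constraints. In (iii) and (iv), $\alpha$ is any typed edge, $w$ is either of its ends, and $u$ is the other end.

$$\begin{aligned}
&\text{(i)}&&\sum_{P\in\mathcal R_d}z_P=1&&\text{for all }d\in D;\\
&\text{(ii)}&&\sum_{P\in\mathcal R_d:\,\alpha\in P}z_P\le x_\alpha&&\text{for all }d\in D\text{ and all }\alpha;\\
&\text{(iii)}&&\sum_{P\in\mathcal R(\alpha,w)}z_P\le\ell_\alpha(u)\,x_\alpha;\\
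&\text{(iv)}&&\sum_{P=\{\alpha,\beta\}\in\mathcal R(\alpha,w)}\ell_\beta(w)\,z_P\le d_H(w)\,x_\alpha .
\end{aligned}\tag{3}$$

The sum in (iv) is over routes with two edges. There are $O(|E|\Delta^2+kn\Delta^4)$ variables, so the model has polynomial size. By (i) and (ii), the edges underlying an integral solution form a 2-path network. The converse is as follows.

**Lemma 2.1** *For every 2-path network $F$ there is an integral solution of (3) that selects exactly one type of each edge in $F$, and no other typed edge.*

**Proof.** Choose a 2-path in $F$ for each demand. For $e\in F$ and an end $u$ of $e$, let $\ell_e(u)$ be the number of chosen paths that contain $e$ with outer end $u$. Such a path belongs to a demand incident to $u$, and it has only one edge with outer end $u$. Hence

$$\sum_{e\in F\cap\delta(u)}\ell_e(u)\le d_H(u)\qquad\text{for all }u\in V. \tag{4}$$

Select these types and the corresponding routes. Then (i)–(iii) hold by construction. Since $H$ is simple, the chosen two-edge paths with centre $w$ that contain a given edge have distinct second edges. So (iv) follows from (4) at $w$. $\square$

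Variables indexed by loads are familiar from capacitated network design, see Gouveia (1995). Constraint (iv) is obtained in the spirit of Sherali & Adams (1990), by multiplying (4) with $x_\alpha$.

## 3 An approximation algorithm

In this section $(\mathbf x,\mathbf z)$ is a nonnegative rational solution of (3). We use two known devices: the node thresholds of Dinitz & Krauthgamer (2011a, 2011b), and competing exponential clocks as in Buchbinder, Naor & Schwartz (2013). The new step is to withdraw an edge from the threshold process at a node after a time determined by its load there. The edge then continues in a single process of its own, which is shared by its two ends.

For a typed edge $\alpha$ with ends $u$ and $w$ define

$$A(\alpha,w)=\ln\big(4\ell_\alpha(u)\big),\qquad B(\alpha,w)=\ln\frac{2d_H(w)}{\ell_\alpha(w)}.$$

Here $A(\alpha,w)=0$ if $\ell_\alpha(u)=0$, and $B(\alpha,w)=\infty$ if $\ell_\alpha(w)=0$. Put

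$$S(\alpha,w)=\min\{A(\alpha,w),B(\alpha,w)\},\qquad L(\alpha)=\max_{v\in\{u,w\}}\big(A(\alpha,v)-S(\alpha,v)\big).$$

All these numbers are nonnegative.

**Lemma 3.1** *Every typed edge $\alpha$ with ends $u,w$ satisfies $S(\alpha,u)+S(\alpha,w)+L(\alpha)\le\ln(8\Delta_\alpha)$.*

**Proof.** By symmetry, assume that the maximum defining $L(\alpha)$ is attained at $w$. The left-hand side then equals $A(\alpha,w)+S(\alpha,u)$. If $\ell_\alpha(u)\ge1$, this is at most $A(\alpha,w)+B(\alpha,u)=\ln(8d_H(u))$. Otherwise it is at most $A(\alpha,u)\le\ln(4\Delta_\alpha)$. $\square$

We next define a weighted family of stars. For $e\in\delta(w)$ and $t\ge0$ let

$$X_{w,e}(t)=\sum\{x_\alpha:\ \alpha\text{ is a type of }e,\ t<S(\alpha,w)\}.$$

Take the following disjoint *sheets*, and attach an edge set to each of their points.

- For each node $w$ there is a sheet $\Omega_w=[0,\infty)^2$. Its point $(t,y)$ carries the set $\{e\in\delta(w):y<X_{w,e}(t)\}$.
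- For each type $\alpha$ of an edge $e$ there is a sheet $\Omega_\alpha=[0,L(\alpha))\times[0,x_\alpha)$. All its points carry $\{e\}$.

Let $\mathcal K$ be the family of nonempty sets that occur, and let $\lambda_K$ be the total area of the points carrying $K$. The functions $X_{w,e}$ have polynomially many breakpoints. Between two consecutive breakpoints, the sets on $\Omega_w$ form a chain. Thus $\mathcal K$ can be listed in polynomial time. Integrating edge by edge and using Lemma 3.1, we get

$$\sum_{K\in\mathcal K}\lambda_Kc(K)\le\sum_\alpha\ln(8\Delta_\alpha)\,c_\alpha x_\alpha. \tag{5}$$

For $\mathcal S\subseteq\mathcal K$ define the *completion cost*

$$\rho(\mathcal S)=\sum_{d\in D}\min\{c(P\setminus K):\ P\in\mathcal P_d,\ K\in\mathcal S\cup\{\emptyset\}\}.$$

The sets in $\mathcal S$, together with a minimizing path for each demand, form a 2-path network of cost at most

$$\Psi(\mathcal S)=\sum_{K\in\mathcal S}c(K)+\rho(\mathcal S).$$

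**Lemma 3.2** *Let $\mathcal S$ contain each $K\in\mathcal K$ independently, with probability at least $1-\exp(-\lambda_K)$. Then $\mathbb E\,\rho(\mathcal S)\le2\sum_\alpha c_\alpha x_\alpha$.*

**Proof.** Enlarging $\mathcal S$ does not increase $\rho$, so we may assume that the probabilities equal $1-\exp(-\lambda_K)$. We may then generate $\mathcal S$ by placing independent Poisson processes of unit intensity on the sheets and taking the nonempty sets carried by their points.

In each path with two edges, call a more expensive edge *heavy* and the other *light*. Ties are broken once for each path. Consider a route $P$ with centre $w$, and suppress the argument $w$ in $A$, $B$ and $S$. We give each edge of $P$ a *deadline*. If $P=\{\alpha\}$, it is $r_P(\alpha)=A(\alpha)$. If $P=\{\alpha,\beta\}$ with $\alpha$ heavy, the deadlines are

$$r_P(\alpha)=\min\{A(\alpha),B(\beta)\},\qquad r_P(\beta)=\min\{A(\beta),B(\alpha),A(\alpha)\}. \tag{6}$$

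An edge of $P$ is *pending* at the times $t\ge0$ strictly before its deadline.

*Claim: Each route $P$ can be given a Poisson process of rate $z_P$ on $[0,\infty)$, called its clock, with the following properties. The clocks of the routes for any one demand are independent. Whenever the clock of $P$ rings, some set in $\mathcal S\cup\{\emptyset\}$ contains all edges of $P$ that are pending at that time.*

To prove this, fix a demand $d$. At time $t$ a route $P\in\mathcal R_d$ is in exactly one of three states.

*State 1: no edge is pending.* Here the clock uses independent auxiliary randomness.

*State 2: some pending edge $\alpha$ has $t\ge S(\alpha)$.* Since $t<A(\alpha)$, we have $S(\alpha)=B(\alpha)\le t$. By (6), no other edge of $P$ is pending. Also $0\le t-B(\alpha)<L(\alpha)$. By (3)(ii), the routes $P\in\mathcal R_d$ containing $\alpha$ can be given fixed disjoint intervals $I_{P,\alpha}\subseteq[0,x_\alpha)$ of lengths $z_P$. The clock rings at time $t$ if $\Omega_\alpha$ has a Poisson point in $\{t-B(\alpha)\}\times I_{P,\alpha}$. This point carries the pending edge.

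*State 3: some edge is pending, and every pending edge $\alpha$ has $t<S(\alpha)$.* Suppose that $P$ has heavy edge $\alpha$ and light edge $\beta$. If $\beta$ is pending, then $t<A(\alpha)$ by (6), and $t<S(\beta)\le B(\beta)$. So $\alpha$ is pending as well. Thus the heavy edge is always pending in this state.

Consider all routes for $d$ that have centre $w$ and are in state 3 at time $t$. They have the same underlying path, say with heavy edge $e$ and light edge $f$. Give them consecutive half-open intervals of lengths $z_P$, starting at zero, with the routes having two pending edges first. By (3)(ii), the intervals of these first routes lie in $[0,X_{w,f}(t))$, and all the intervals lie in $[0,X_{w,e}(t))$. For a one-edge path do the same, omitting $f$. The clock of $P$ rings at time $t$ if $\Omega_w$ has a Poisson point $(t,y)$ with $y$ in the interval of $P$. This point carries all pending edges of $P$.

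The states change only finitely often, and we keep the intervals fixed between changes. In states 2 and 3 a route sweeps out new area at rate $z_P$. The regions swept out by different routes for $d$ are disjoint. This proves the claim.

Let each demand take the route whose clock rings first, and pay for those edges of this route that are not pending at that moment. By the claim, the total payment is at least $\rho(\mathcal S)$. The rates for a demand sum to one. So the probability that $P$ rings first, and does so at a time at least $r$, is $z_P\exp(-r)$. Therefore

$$\mathbb E\,\rho(\mathcal S)\le\sum_Pz_P\sum_{\alpha\in P}c_\alpha\exp(-r_P(\alpha)).$$

Bound each $\exp(-r_P(\cdot))$ by the sum over the terms of its minimum in (6). For the third term of the light edge use $c_\beta\le c_\alpha$. The inner sum is then at most

$$\sum_{\alpha\in P}c_\alpha\left(\frac1{2\ell_\alpha(u)}+\frac{\ell_{\alpha'}(w)}{2d_H(w)}\right).$$

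Here $u$ is the outer end of $\alpha$, and $\alpha'$ is the other edge of $P$. The second fraction is read as zero if $\alpha'$ is absent or $\ell_{\alpha'}(w)=0$.

Now fix $\alpha$ and $w$, multiply by $z_P$, and sum over $P\in\mathcal R(\alpha,w)$. The first fraction contributes at most $c_\alpha x_\alpha/2$ by (3)(iii). The second contributes at most $c_\alpha x_\alpha/2$ by (3)(iv). Each $\alpha$ has two ends, and the lemma follows. $\square$

**Proof of Theorem 1.1.** Choose rationals $\omega_e$ with $\ln\Delta_e+4.09\le\omega_e\le\ln\Delta_e+4.1$, and let $\omega_\alpha=\omega_e$ for the types of $e$. Minimize $\sum_\alpha\omega_\alpha c_\alpha x_\alpha$ over the nonnegative solutions of (3). Let $W$ be the optimal value. By Lemma 2.1,

$$W\le\sum_{e\in F}\omega_ec_e\qquad\text{for every 2-path network }F. \tag{7}$$

Construct $\mathcal K$ from an optimal solution, and put $\epsilon=1/(300\Delta)$. Each $\lambda_K$ is a sum of polynomially many terms $q\ln r$, where $q>0$ and $r>1$ are rationals of polynomial size. So we can compute, in polynomial time, rational probabilities $p_K$ with

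$$\min\{1,\lambda_K\}\le p_K\le(1+\epsilon)\lambda_K .$$

Let $\mathcal S$ contain each $K$ independently with probability $p_K$. Then (5) and Lemma 3.2 give

$$\mathbb E\,\Psi(\mathcal S)\le\sum_\alpha\big((1+\epsilon)\ln(8\Delta_\alpha)+2\big)c_\alpha x_\alpha\le W,$$

because $\epsilon\ln(8\Delta)\le0.01$ and $\ln8<2.08$.

This expectation can be computed exactly for any rational probabilities. For a demand $d$, sort the sets $K\in\mathcal K\cup\{\emptyset\}$ by $\min_{P\in\mathcal P_d}c(P\setminus K)$, and put $p_\emptyset=1$. The first selected set is $K$ with probability $p_K\prod_{K'\text{ before }K}(1-p_{K'})$.

We may therefore apply the method of conditional expectations. Replace each $p_K$ in turn by 0 or 1, without increasing $\mathbb E\,\Psi$. This yields a 2-path network $\bar F$ with $c(\bar F)\le W$. Both statements now follow from (7), with $\bar z=W/\max_e\omega_e$. $\square$

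Note that $\ln\Delta+4.1<\Delta+1\le\gamma$ whenever $\Delta\ge5$. For smaller $\Delta$ one may split $D$ into at most $\Delta+1$ matchings by Vizing's theorem, and solve each of them exactly (Dahl & Johannessen 2000, Theorem 1.3). This gives the ratio $\Delta+1\le\gamma$. Taking $H=G$ in Theorem 1.1 gives the ratio $\ln\Delta+4.1$ for minimum cost 2-spanners with unit edge lengths.

## 4 The gap of the 2-star relaxation

The *degeneracy* of a graph is the largest minimum degree of any of its subgraphs.

**Theorem 4.1** *(i) If $H$ has maximum degree $\Delta$ and degeneracy $a$, then $z^*\le(\ln(4a\Delta)+2)\,z_{LP}$.*

*(ii) Let $H_0$ be any graph with sufficiently large maximum degree $\Delta$ and with degeneracy $a$. There is an instance, whose demand graph consists of disjoint copies of $H_0$ and isolated nodes, such that*

$$z^*/z_{LP}\ge\ln(a\Delta)-O(\ln\ln\Delta).$$

*The implied constant is absolute.*

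In particular, for every $\Delta$-regular $H_0$ the worst gap is $2\ln\Delta$ up to an additive $O(\ln\ln\Delta)$.

**Proof.** (i) Let $(\mathbf x,\mathbf z)$ be optimal in (2). Orient $H$ so that each node is the tail of at most $a$ demands. The *head edge* of a 2-path is its edge incident to the head of the demand. Its other edge, if there is one, is the *tail edge*.

Put $t_1=\ln(2a)$ and $t_2=\ln(2\Delta)$. At each node $w$ use a sheet $[0,t_1)\times[0,\infty)$, where $(t,y)$ carries $\{e\in\delta(w):y<x_e\}$. For each edge $e$ use a sheet $[t_1,t_2)\times[0,x_e)$ carrying $\{e\}$. Buy the sets carried by Poisson points, as in Lemma 3.2.

The clock of a path $P$ rings at the points with $y<z_P$. It uses the sheet of its centre until $t_1$, the sheet of its head edge until $t_2$, and auxiliary randomness afterwards. The clocks for one demand are independent. Each demand completes the path that rings first. A tail edge can be missing only from time $t_1$ on, and a head edge only from time $t_2$ on. An edge $e$ is the tail edge of at most $2a$ paths and the head edge of at most $2\Delta$ paths, each with $z_P\le x_e$. The expected cost is thus at most

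$$\big(2t_1+(t_2-t_1)+2a\exp(-t_1)+2\Delta\exp(-t_2)\big)z_{LP}=(\ln(4a\Delta)+2)\,z_{LP}.$$

(ii) Put $m=\lceil\ln\Delta\rceil$, $M=m^6$ and $s(h)=m(\ln h-10\ln m)$. A *random list* contains each element of $[M]$ independently with probability $1/m$. Each of the following statements fails with probability at most $\exp(-m^2/2)$.

- (a) A random list has at least $(1-1/m)m^5$ elements.
- (b) Two independent lists share at least $(1-1/m)m^4$ elements.
- (c) Given $h$ independent lists, where $m^{20}\le h\le\Delta$, every subset of $[M]$ of size at most $s(h)$ is disjoint from at least $m^9$ of them.

The first two are Chernoff bounds. For (c), a fixed set misses a list with probability at least $\exp(-s(h)/(m-1))\ge m^{10}/(3h)$. It therefore misses fewer than $m^9$ lists with probability at most $\exp(-m^{10}/24)$, and there are at most $(M+1)^{m^2}$ sets.

Let $h_1=\lfloor\Delta/2\rfloor$, and fix lists $X_1,\dots,X_{h_1}$ satisfying (a) and (c). Below we *keep* certain demands. Every other demand gets a 2-path of cost zero through a new node of its own. This creates no 2-path for a kept demand.

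*Case 1: $a<2m^{20}$.* Take one copy of $H_0$, a node $u$ of degree $\Delta$, and $h_1$ of its neighbours $u_j$. Keep the demands $[u,u_j]$. Add new nodes $1,\dots,M$, join $u$ to all of them at cost one, and join $u_j$ to those in $X_j$ at cost zero. By (a), $z_{LP}\le m/(1-1/m)$, and by (c), $z^*\ge s(h_1)$. This suffices, since $\ln a=O(\ln m)$.

*Case 2: $a\ge2m^{20}$.* A maximum cut in a subgraph of minimum degree $a$ is a bipartite graph of minimum degree at least $h_2=\lceil a/2\rceil$. Let $\Gamma$ consist of two copies of it, with the sides interchanged in the second. Both sides of $\Gamma$ then have the same size $b\ge m^{20}$.

Give each node of $\Gamma$ an independent random list. Call a node *good* if (b) holds for it and each of its neighbours, and (c) holds for the lists of $h_2$ preselected neighbours. By the inequalities of Markov and Chernoff, we can fix the lists so that:

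- at least a fraction $1-1/m$ of the nodes is good;
- on each side, every $i\in[M]$ lies in between $(1-1/m)b/m$ and $(1+1/m)b/m$ lists.

Take copies $\Gamma^1,\dots,\Gamma^M$ of $\Gamma$, all with these lists, inside $2M$ copies of $H_0$. Keep their edges with a good endnode as demands. For each $i\in[M]$ take $b$ further copies of $H_0$. In each of them choose a node of degree $\Delta$, called a *root of class $i$*. Join this root at cost one to all nodes of the graphs $\Gamma^g$ whose list contains $i$.

For each root $u$ choose distinct demand neighbours $u_{\sigma,j}$, for $\sigma\in\{1,2\}$ and $j\in[h_1]$, and keep the demands $[u,u_{\sigma,j}]$. Join $u_{\sigma,j}$ at cost zero to all of side $\sigma$ of $\Gamma^g$, for every $g\in X_j$. A kept demand in $\Gamma^g$ joins the two sides, so it can be routed only through a root.

Every kept demand has at least $(1-1/m)^2bm^4$ paths, and there are at most $2(1+1/m)b^2M^2/m$ edges of cost one. Spreading each kept demand evenly over its paths gives

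$$z_{LP}\le(1+O(1/m))\,mN,\qquad\text{where }N=2bM. \tag{8}$$

Let $F$ be the set of edges of cost one in an optimal network. By (i) and (8), $|F|=O(m^2N)$. A *block* is the set of edges of $F$ between one root and one $\Gamma^g$. It is *large* if it has more than $m$ edges.

Fix a root and a side $\sigma$. Consider the indices $g$ for which $F$ joins this root to side $\sigma$ of $\Gamma^g$. They meet every $X_j$, so there are at least $s(h_1)$ of them. Mark one such edge for each index. In total we mark at least $Ns(h_1)$ edges, and at most two in any block.

The blocks that are not large serve at most $m|F|/2$ demands of the graphs $\Gamma^g$. Suppose that a good node of some $\Gamma^g$ has at most $s(h_2)$ edges in large blocks. By (c), the classes of the corresponding roots miss the lists of at least $m^9$ of its neighbours. These demands must be served by the other blocks. Hence there are at most $|F|/m^8=O(N/m)$ such nodes.

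The large blocks therefore contain at least $(1-O(1/m))Ns(h_2)$ edges, and at most a fraction $2/m$ of their edges is marked. Thus

$$z^*=|F|\ge(1-O(1/m))\,N\,\big(s(h_1)+s(h_2)\big).$$

Division by (8) gives $z^*/z_{LP}\ge\ln(a\Delta)-O(\ln m)$. $\square$

## 5 Final remarks

Unless $P=NP$, the best polynomial-time ratio for (2ND) with demand degrees at most $\Delta$ is $(1+o(1))\ln\Delta$. The load model attains it, while the 2-star relaxation loses a further factor of two in the worst case. The second-order term remains open. Our algorithm solves a large linear program and has not been tested computationally. A combinatorial algorithm with the same guarantee would be of interest, as would explicit cutting planes obtained by projecting (3) onto the edge variables.

## APPENDIX

**Proof of Theorem 1.2.**

A *label cover* instance consists of a simple bipartite graph $(X\cup Y,\Phi)$, label sets $\Sigma_X$ and $\Sigma_Y$, and a map $\pi_\varphi:\Sigma_X\to\Sigma_Y$ for each edge $\varphi\in\Phi$. A labelling satisfies $\varphi$ if $\pi_\varphi$ sends the label of its $X$-end to the label of its $Y$-end. We use the following consequence of the PCP theorem (Arora et al. 1998) and parallel repetition (Raz 1998). For the regularity, see Feige (1998, section 2).

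*There is a constant $C_0$ such that, for each fixed $\theta\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\theta$ can. The graph may be assumed regular on each side, with degrees and label sets of size at most $\theta^{-C_0}$.*

**The main idea.** We use several provers and partition systems, as Feige (1998) did for set cover. The parameters are constants, as in the bounded version of Trevisan (2001). Here, however, each terminal pays for its own answers, and a demand is served only if its two ends buy a common answer. Sparse random matchings force the useful answers to be popular, and a labelling can be read off from the popular answers. For a related use of random sparsification, see Laekhanukit (2014).

**Parameters.** Throughout, $\Delta$ is sufficiently large. Put

$$m=\lceil\ln\Delta\rceil,\quad t=\lceil\ln\Delta-34\ln\ln\Delta\rceil,\quad s=(t+1)m,\quad\theta=\Delta^{-5}.$$

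Then $1\le t\le m-2$. Choose a prime $p$ with $4m^4\le p\le8m^4$. The *points* are the elements of $[m]\times\mathbb Z_p$. The set $\mathcal T$ of *lines* consists of the sets $\{(i,ai+b):i\in[m]\}$ with $a,b\in\mathbb Z_p$. There are $p^2$ lines, each point lies on $p$ of them, and two distinct lines share at most one point.

An *answer* is a pair $(j,\sigma)$, where $j$ is a point and $\sigma=(\sigma_T)_{T\in\mathcal T}$. Here $\sigma_T\in\Sigma_X$ if $j\in T$, and $\sigma_T\in\Sigma_Y$ otherwise. Let $I$ be the set of answers, and let $I_T$ be the set of those with $j\in T$. Put $\Lambda_T=\Sigma_Y^{\mathcal T\setminus\{T\}}$. Both $\ln|I|$ and $\ln|\Lambda_T|$ are $O(m^9)$.

Call $U\subseteq\Lambda_T\times T$ *scattered* if $|U|\le s$ and its pairs have distinct first entries. A map $f:\Lambda_T\to T$ *avoids* $U$ if $f(\lambda)\ne j$ for all $(\lambda,j)\in U$. A uniformly random map avoids a given scattered set with probability at least $(1-1/m)^s\ge\exp(-t-2)$. There are $\exp(O(m^{11}))$ scattered sets. So there are $\lceil m^{12}\exp(t)\rceil$ maps such that each scattered set is avoided by one of them.

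Repeat each of these maps $m^{13}$ times. For each line $T$ we obtain a sequence $f_1,\dots,f_Q$, with $Q=m^{13}\lceil m^{12}\exp(t)\rceil$, such that

$$\text{every scattered set is avoided by }f_i\text{ for at least }m^{13}\text{ indices }i. \tag{9}$$

Note that $p^2Q=O(m^{33}\exp(t))$, so $p^2Q\le\Delta$.

**The supply graph.** Let $\boldsymbol\varphi=(\varphi_T)\in\Phi^{\mathcal T}$, and let $j$ be a point. The *question* $q_j(\boldsymbol\varphi)$ is the tuple whose $T$-coordinate is the $X$-end of $\varphi_T$ if $j\in T$, and the $Y$-end otherwise.

The *terminals* lie on two sides. Each side has one terminal for every pair $(\boldsymbol\varphi,g)\in\Phi^{\mathcal T}\times\mathbb Z_2^I$. Let $n_0$ be the number of terminals on a side. For each $(j,\sigma)\in I$, join the terminal $(\boldsymbol\varphi,g)$ at cost one to the *hub* named

$$\big(j,\ \sigma,\ q_j(\boldsymbol\varphi),\ g(j,\sigma)\big).$$

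The hubs are common to both sides, and there are no other supply edges. An edge set $F$ thus amounts to a set $C(v)\subseteq I$ for each terminal $v$. Write $C_T(v)=C(v)\cap I_T$.

**The demands.** Fix a line $T$. The *$T$-view* of $\boldsymbol\varphi$ is $(q_j(\boldsymbol\varphi))_{j\in T}$. It records exactly the following:

- the $X$-end of $\varphi_T$;
- the edge $\varphi_{T'}$, for each other line $T'$ meeting $T$;
- the $Y$-end of $\varphi_{T'}$, for each line $T'$ disjoint from $T$.

The view determines a projection $\operatorname{pr}:I_T\to\Lambda_T$. The $T'$-coordinate of $\operatorname{pr}(j,\sigma)$ is $\pi_{\varphi_{T'}}(\sigma_{T'})$ if $j\in T'$, and $\sigma_{T'}$ otherwise. For $i\in[Q]$ define $\chi_i\in\mathbb Z_2^I$ by

$$\chi_i(j,\sigma)=0\iff j\in T\text{ and }f_i(\operatorname{pr}(j,\sigma))=j .$$

A *cluster* for $T$ consists of all terminals with a given $T$-view. It splits into *cells* according to the side and the vector $g$. By regularity, all cells for $T$ have the same size $n_1$. The size of a cluster is bounded in terms of $\Delta$.

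In each cluster, for every $i$ and $g$, we place a perfect matching of demands between cell $g$ on the first side and cell $g+\chi_i$ on the second. These demands have *type* $(T,i)$. The matchings are chosen in Claim 1. Parallel demands are merged in the instance but counted separately in the analysis.

Each terminal meets one demand of each type, so the demand degrees are at most $p^2Q\le\Delta$. By the choice of $\chi_i$, the set $F$ serves a demand $[v,v']$ of type $(T,i)$ if and only if

$$f_i(\operatorname{pr}(j,\sigma))=j\quad\text{for some }(j,\sigma)\in C_T(v)\cap C_T(v'). \tag{10}$$

The instance is feasible. Indeed, choose $\lambda\in\Lambda_T$ with $\lambda_{T'}$ in the image of $\pi_{\varphi_{T'}}$ for each other line $T'$ meeting $T$. Then $j=f_i(\lambda)$ has an answer with projection $\lambda$.

Put $\eta=1/(21sQ)$. Given the sets $C(v)$, we use the following terms for a line $T$.

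- An answer in $I_T$ is *popular* in a cell if it belongs to $C(v)$ for at least $\eta n_1$ terminals $v$ of that cell.
- A terminal $v$ is *light* if $|C_T(v)|\le s$.
- A demand $[v,v']$ of type $(T,i)$ is *exceptional at $v$* if $v$ is light and $C_T(v)\cap C_T(v')$ contains an answer that is not popular in the cell of $v'$.

*Claim 1: In a cluster with $n'$ terminals on each side, the matchings can be chosen so that the following holds for all sets $C(v)$ and for each side. The number of demands of the cluster that are exceptional at their end on that side is at most*

$$3n'+\ln|I|\sum_{v\text{ in the cluster}}|C_T(v)|. \tag{11}$$

*Proof of Claim 1:* Choose the matchings independently and uniformly. Fix a side and the sets $C_T(v)$. For a terminal $v$ on this side and an index $i$, at most $s\eta n_1$ of the possible partners make the demand exceptional at $v$. We have $n_1(n_1-1)\cdots(n_1-r+1)\ge(n_1/\mathrm e)^r$ for $r\le n_1$. Hence any $r$ specified pairs $(v,i)$ are all exceptional with probability at most $(\mathrm es\eta)^r$.

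Let $r$ be the least integer exceeding (11). As $r\ge n'$, the probability of having at least $r$ exceptional pairs is at most

$$\binom{n'Q}{r}(\mathrm es\eta)^r\le(\mathrm e^2Qs\eta)^r\le\mathrm e^{-r}\le \mathrm e^{-3n'}\prod_v|I|^{-|C_T(v)|}.$$

The sum over both sides and all choices of the sets $C_T(v)$ is at most

$$2\mathrm e^{-3n'}(1+1/|I|)^{2n'|I|}\le2\mathrm e^{-n'}<1 .$$

This proves Claim 1.

For fixed $\Delta$, the maps $f_i$ and the matchings of a cluster can be found by exhaustive search in constant time. So the reduction is deterministic and polynomial.

*Claim 2: If some labelling satisfies all edges, then $z^*\le2n_0mp$.*

*Proof of Claim 2:* For every point $j$, let each terminal buy the answer obtained by applying the labelling to $q_j(\boldsymbol\varphi)$. The ends of a demand of type $(T,i)$ buy the same answers at the points of $T$. These answers all have the same projection $\lambda$. So (10) holds with $j=f_i(\lambda)$, which proves Claim 2.

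*Claim 3: If there is a 2-path network $F$ with $|F|\le t\cdot2n_0mp$, then some labelling satisfies more than a fraction $\theta$ of the edges.*

*Proof of Claim 3:* Choose a side on which the average of $|C(v)|$ is at most $tmp$. Let $v$ be a uniformly random terminal on this side, and let $T$ be an independent uniformly random line. Then $\mathbb E|C_T(v)|\le tm$. By Markov's inequality, $v$ is light with probability at least $1/(t+1)\ge1/m$.

Let $L_T(v)\subseteq I_T$ consist of the answers that are popular in at least one of the cells matched to the cell of $v$ for $T$. This list depends on $v$ only through its $T$-view and its vector $g$. A *collision* is a pair of answers $(j,\sigma),(j',\sigma')\in C(v)\cap L_T(v)$ with $j\ne j'$ and equal projections.

Suppose that $v$ is light and has no collision. Then the set

$$\{(\operatorname{pr}(j,\sigma),j):(j,\sigma)\in C(v)\cap L_T(v)\}$$

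is scattered. If $f_i$ avoids it, then by (10) the demand of type $(T,i)$ at $v$ is served by an answer outside $L_T(v)$. This demand is exceptional at $v$. By (9), there are at least $m^{13}$ such indices $i$.

Summing (11) over all lines and clusters bounds the number of exceptional demands on our side by

$$3n_0p^2+p|F|\ln|I|=O(m^{11})\,n_0p^2 .$$

So the probability that $v$ is light and has no collision is $O(m^{-2})$, which is at most $1/(4m)$.

Call an answer in $C(v)$ *frequent* if it belongs to $L_{T'}(v)$ for more than $m$ lines $T'$. The probability that $C(v)\cap L_T(v)$ contains an answer that is not frequent is at most $m\cdot tmp/p^2\le1/(4m)$. Thus, with probability at least $1/(2m)$, there is a collision of two frequent answers $(j,\sigma)$ and $(j',\sigma')$.

For such a collision choose $T_1\ne T$ with $(j,\sigma)\in L_{T_1}(v)$. Then $j\in T_1$ and $j'\notin T_1$. At most $m$ lines through $j'$ meet $T_1$. So there is a line $T_2$, disjoint from $T_1$, with $(j',\sigma')\in L_{T_2}(v)$. Comparing the $T_1$-coordinates of the two projections gives

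$$\pi_{\varphi_{T_1}}(\sigma_{T_1})=\sigma'_{T_1}. \tag{12}$$

By averaging, we can fix two disjoint lines $T_1,T_2$ with the following property. With probability at least $\epsilon=1/(2mp^4)$ over $v$, equation (12) holds for some $(j,\sigma)\in L_{T_1}(v)$ and some $(j',\sigma')\in L_{T_2}(v)$.

We next bound the lengths of the lists. The number of popular answers in a cell is at most $1/\eta$ times the average of $|C(v')|$ over that cell. For a fixed type, the cell matched to that of $v$ is uniformly distributed over the cells of the other side. Hence, for each fixed line $T'$,

$$\mathbb E|L_{T'}(v)|\le\mu:=2tmp\,Q/\eta\le\Delta^2m^{O(1)} .$$

Replace each list longer than $4\mu/\epsilon$ by the empty list. By Markov's inequality, the success probability in (12) is still at least $\epsilon/2$.

Fix $g$ and all $\varphi_{T'}$ with $T'\ne T_1$ so that the success probability, now over the uniformly random edge $\varphi_{T_1}$, is at least $\epsilon/2$. The list $L_{T_1}(v)$ then depends only on the $X$-end of this edge. Since $T_2$ is disjoint from $T_1$, the list $L_{T_2}(v)$ depends only on its $Y$-end. Label each node of $X\cup Y$ independently by the $T_1$-coordinate of a random answer in its list, or arbitrarily if the list is empty. The expected fraction of satisfied edges is at least

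$$\frac\epsilon2\Big(\frac{\epsilon}{4\mu}\Big)^2\ge\Delta^{-4}m^{-O(1)}>\theta .$$

This proves Claim 3.

By Claims 2 and 3, an algorithm with ratio at most $t$ distinguishes the two kinds of label cover instances. $\square$

## References

- Arora, S., Lund, C., Motwani, R., Sudan, M. & Szegedy, M. (1998), ‘Proof verification and the hardness of approximation problems’, *Journal of the ACM* **45**, 501–555.
- Buchbinder, N., Naor, J. & Schwartz, R. (2013), ‘Simplex partitioning via exponential clocks and the multiway cut problem’, *Proceedings of STOC 2013*.
- Censor-Hillel, K. & Dory, M. (2018), ‘Distributed spanner approximation’, arXiv:1802.03160.
- Dahl, G. & Johannessen, B. (2000), The 2-path network design problem, Report 292, Institutt for informatikk, Universitetet i Oslo.
- Dinitz, M., Koranteng, A. & Nazari, Y. (2025), ‘Approximation algorithms for optimal hopsets’, arXiv:2502.06522.
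- Dinitz, M. & Krauthgamer, R. (2011a), ‘Directed spanners via flow-based linear programs’, *Proceedings of STOC 2011*, arXiv:1011.3701.
- Dinitz, M. & Krauthgamer, R. (2011b), ‘Fault-tolerant spanners: better and simpler’, *Proceedings of PODC 2011*, arXiv:1101.5753.
- Dodis, Y. & Khanna, S. (1999), ‘Designing networks with bounded pairwise distance’, *Proceedings of STOC 1999*.
- Elkin, M. & Peleg, D. (2001), ‘The client-server 2-spanner problem with applications to network design’, *Proceedings of SIROCCO 2001*, 117–132.
- Feige, U. (1998), ‘A threshold of ln n for approximating set cover’, *Journal of the ACM* **45**, 634–652.
- Gouveia, L. (1995), ‘A 2n constraint formulation for the capacitated minimal spanning tree problem’, *Operations Research* **43**, 130–141.
- Kortsarz, G. (2001), ‘On the hardness of approximating spanners’, *Algorithmica* **30**, 432–450.
- Kortsarz, G. & Peleg, D. (1994), ‘Generating sparse 2-spanners’, *Journal of Algorithms* **17**, 222–236.
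- Laekhanukit, B. (2014), ‘Parameters of two-prover-one-round game and the hardness of connectivity problems’, *Proceedings of SODA 2014*.
- Raz, R. (1998), ‘A parallel repetition theorem’, *SIAM Journal on Computing* **27**, 763–803.
- Sherali, H. D. & Adams, W. P. (1990), ‘A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems’, *SIAM Journal on Discrete Mathematics* **3**, 411–430.
- Trevisan, L. (2001), ‘Non-approximability results for optimization problems on bounded degree instances’, *Proceedings of STOC 2001*.
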